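# A SHORT PROOF OF THE STABILITY OF ITERATIVE APPROXIMATIONS FOR INVERSE-STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Wang studied an anchored iteration in Hilbert space for finding a fixed point of a nonexpansive mapping that also solves a variational inequality for an inverse-strongly monotone mapping. They allow errors in the constraint set and in the nonexpansive mapping that are small relative to the anchor weights. We give a short, self-contained proof of their strong convergence theorem. It assumes their hypotheses, except that the condition on consecutive step sizes is dropped. The proof rests on one inequality and one weak compactness argument, and needs no preliminary proof of boundedness or asymptotic regularity.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Keywords:* Halpern iteration, variational inequality, inverse-strongly monotone mapping, stability, Hausdorff distance.

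## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $\Omega\subset H$ is nonempty, closed and convex. The nearest point $P_\Omega x$ of $\Omega$ to $x\in H$ satisfies

$$\langle x-P_\Omega x,\ v-P_\Omega x\rangle\le 0\qquad (v\in\Omega). \tag{1.1}$$

We write $d_H$ for the Hausdorff distance. If $\Omega'$ is also nonempty, closed and convex, then $d_H(\Omega,\Omega')\le\sigma$ means that each point of either set is within $\sigma$ of its projection onto the other.

A mapping $S:\Omega\to\Omega$ is *nonexpansive* if it is $1$-Lipschitz, and $F(S)$ is its fixed point set. For $\alpha>0$, a mapping $T:H\to H$ is *$\alpha$-inverse-strongly monotone* if

$$\langle Tx-Ty,\ x-y\rangle\ge\alpha\|Tx-Ty\|^2\qquad(x,y\in H). \tag{1.2}$$

Such a mapping is $1/\alpha$-Lipschitz. We put

$$VI(\Omega,T)=\{z\in\Omega:\ \langle Tz,v-z\rangle\ge0\ \text{ for all } v\in\Omega\}.$$

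Both $F(S)$ and $VI(\Omega,T)$ are closed and convex (see [4]).

Iiduka and Takahashi [6] adapted Halpern's method [5] to find a point of $F(S)\cap VI(\Omega,T)$. Xu and Wang [12] treated a relaxed version in which step $n$ uses only approximations of $\Omega$ and $S$. For earlier stability results of this kind, see [1]. The proof in [12] uses a Hölder estimate for projections, Suzuki's lemma, maximal monotonicity, Opial's condition and a recursion lemma.

For unperturbed iterations, shorter proofs are known through lemmas that select suitable subsequences of a real sequence; see [2, 7, 10] and, recently, [3, Lemma 3.1]. Additive errors that are summable, or of size $o(\alpha_n)$ where $\alpha_n$ is the anchor weight, are also understood [8, Theorem 4.2]. However, moving a set by $\sigma$ can move a projection by about $\sqrt\sigma$ (Remark 2.3), and [12] assumes $\sigma_n=o(\alpha_n)$ rather than $\sqrt{\sigma_n}=o(\alpha_n)$. This affects the printed proof: the last inequality of [12, (2.13)] has $\sigma_{n+1}$ where the earlier projection estimate gives $C\sqrt{\sigma_{n+1}}$.

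Our proof makes two changes. First, we perturb the inequality (1.1) instead of the projection, which costs only $O(\sigma_n)$. Second, we keep the squared distance from the new iterate to the anchor as a negative term in the recursion. Any subsequence that could obstruct convergence is then automatically bounded, and has a weak cluster point that is a solution closer to the anchor than the nearest one. Neither a subsequence lemma nor a separate boundedness proof is needed.

Several ingredients are borrowed. The comparison with nearby points of the other set, and estimate (2.2), come from [12]. Inequality (2.3) is a perturbed form of the usual forward–backward estimate. The device of dividing the residual by $\alpha_n$ and placing it in the forcing term is recalled from work on split feasibility problems such as [13]. Step 3 is the usual argument behind H. K. Xu's lemma [11]. The two lemmas below are classical, and part (i) of the second is Opial's computation [9]. We include their proofs.

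**Lemma 1.1.** *If $x=\sum_i t_ia_i$ is a finite convex combination in $H$ and $p\in H$, then*

$$\|x-p\|^2+\sum_i t_i\|a_i-x\|^2=\sum_i t_i\|a_i-p\|^2 .$$

*Proof.* Expand $\|(a_i-x)+(x-p)\|^2$ and use $\sum_i t_i(a_i-x)=0$. □

**Lemma 1.2.** *Let $x_n\rightharpoonup z\in\Omega$.*

(i) *If $z'\in H$ and $\|x_n-z'\|\le\|x_n-z\|+o(1)$, then $z'=z$.*

(ii) *If $T$ satisfies (1.2) and $\limsup_n\langle Tx_n,x_n-v\rangle\le0$ for every $v\in\Omega$, then $z\in VI(\Omega,T)$.*

*Proof.* (i) As $\{x_n\}$ is bounded, $\|z-z'\|^2=\lim_n(\|x_n-z'\|^2-\|x_n-z\|^2)\le0$.

(ii) By (1.2), $\alpha\|Tx_n-Tz\|^2\le\langle Tx_n,x_n-z\rangle-\langle Tz,x_n-z\rangle$. The hypothesis with $v=z$ therefore gives $Tx_n\to Tz$. Hence $\langle Tz,z-v\rangle=\lim_n\langle Tx_n,x_n-v\rangle\le0$ for every $v\in\Omega$. □

## 2. Main Results

The approximate data are subject to two conditions, in which $\alpha_n$ is the anchor weight of the iteration.

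$(P_1)$: The sets $\Omega_n\subset H$, $n\ge1$, are nonempty, closed and convex, and $d_H(\Omega,\Omega_n)\le\sigma_n$, where $\{\sigma_n\}$ is positive and nonincreasing and $\sigma_n/\alpha_n\to0$.

$(P_2)$: The mappings $S_n:\Omega_n\to\Omega_n$ are nonexpansive. There are nondecreasing functions $g,\zeta:[0,\infty)\to[0,\infty)$ such that $\zeta(\sigma_n)/\alpha_n\to0$ and

$$\|S_nx-Sv\|\le g(\max\{\|x\|,\|v\|\})\,\zeta(\sigma_n)\qquad(x\in\Omega_n,\ v\in\Omega,\ \|x-v\|\le\sigma_n).$$

In [12] the last inequality is required for any two members of the family of mappings and at every distance. The family must be understood to include $S$, as it does in the proof given there, since otherwise nothing relates $S_n$ to $S$. Our $(P_2)$ is a special case of that requirement.

The following theorem contains [12, Theorem 2.1], which assumes in addition that $x_0=u\in\Omega$ and $\lambda_{n+1}-\lambda_n\to0$.

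**Theorem 2.1.** *Let $S:\Omega\to\Omega$ be nonexpansive, let $T:H\to H$ be $\alpha$-inverse-strongly monotone, and assume that $F:=F(S)\cap VI(\Omega,T)\ne\emptyset$. Given $u,x_0\in H$, define*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS_{n+1}P_{\Omega_{n+1}}(x_n-\lambda_nTx_n),$$

*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$. Assume $(P_1)$, $(P_2)$ and*

(1) $0<a\le\lambda_n\le b<2\alpha$,

(2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$,

(3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

*Then $x_n\to P_Fu$ in norm.*

*Proof.* We consider only large $n$, so that $\alpha_n>0$, as is implicit in $(P_1)$. Put $p=P_Fu$, $d_n=\|x_n-p\|$ and

$$y_n=P_{\Omega_{n+1}}(x_n-\lambda_nTx_n),\qquad w_n=S_{n+1}y_n,\qquad q_n=x_n-\lambda_nTx_n-y_n .$$

Fix $v\in\Omega$ and let $v_n=P_{\Omega_{n+1}}v$, so that $\|v_n-v\|\le\sigma_{n+1}\le\sigma_n$. From (1.1) and $(P_2)$ respectively,

$$\langle q_n,v-y_n\rangle\le\langle q_n,v-v_n\rangle\le\sigma_n\|q_n\|, \tag{2.1}$$

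$$\|w_n-Sv\|\le\|y_n-v_n\|+g(\|v\|+\sigma_1)\,\zeta(\sigma_{n+1})\le\|y_n-v\|+o(\alpha_n). \tag{2.2}$$

**Step 1. The recursion.** We have

$$\|q_n\|=\operatorname{dist}(x_n-\lambda_nTx_n,\Omega_{n+1})\le\|x_n-\lambda_nTx_n-p\|+\sigma_n.$$

Since $T$ is Lipschitz, $\|q_n\|$ and hence $\|y_n-p\|$ are $O(1+d_n)$. Since $p\in VI(\Omega,T)$,

$$\langle Tp,p-y_n\rangle\le\langle Tp,P_\Omega y_n-y_n\rangle\le\sigma_n\|Tp\| .$$

Multiply this by $\lambda_n$ and add (2.1) with $v=p$:

$$\langle x_n-y_n,p-y_n\rangle\le\lambda_n\langle Tx_n-Tp,p-y_n\rangle+o(\alpha_n)(1+d_n).$$

The left side equals $\frac12(\|x_n-y_n\|^2+\|y_n-p\|^2-d_n^2)$. On the right, (1.2) gives

$$\langle Tx_n-Tp,p-y_n\rangle\le\|Tx_n-Tp\|\,\|x_n-y_n\|-\alpha\|Tx_n-Tp\|^2\le\frac{\|x_n-y_n\|^2}{4\alpha}.$$

Also, squaring (2.2) with $v=p=Sp$ gives $\|w_n-p\|^2\le\|y_n-p\|^2+o(\alpha_n)(1+d_n)$. Thus, with $c=1-b/(2\alpha)>0$,

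$$\|w_n-p\|^2\le d_n^2-c\|x_n-y_n\|^2+o(\alpha_n)(1+d_n). \tag{2.3}$$

By $st\le(s^2+t^2)/2$, the last term is at most $\frac12\alpha_nd_n^2+o(\alpha_n)$. Applying Lemma 1.1 to $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nw_n$ and inserting (2.3), we obtain

$$d_{n+1}^2\le\Big(1-\frac{\alpha_n}2\Big)d_n^2+\alpha_n\big(t_n+o(1)\big), \tag{2.4}$$

where

$$t_n=\|u-p\|^2-\|u-x_{n+1}\|^2-\frac{r_n}{\alpha_n},$$

$$r_n=\beta_n\|x_n-x_{n+1}\|^2+\gamma_n\|w_n-x_{n+1}\|^2+c\gamma_n\|x_n-y_n\|^2 .$$

**Step 2. We show that $\limsup_n t_n\le0$.** Otherwise there is $\varepsilon>0$ such that, along a subsequence,

$$\|u-x_{n+1}\|^2+\frac{r_n}{\alpha_n}\le\|u-p\|^2-\varepsilon. \tag{2.5}$$

All limits in this step are taken along that subsequence. By (2.5), $x_{n+1}$ is bounded and $r_n\to0$. By (2) and (3), $\beta_n$ and $\gamma_n$ stay away from $0$, so the distances between $x_n,y_n,w_n,x_{n+1}$ tend to $0$. After a further extraction, all four converge weakly to one point $z$, and (2.5) gives $\|u-z\|<\|u-p\|$. To contradict the choice of $p$, it suffices to show that $z\in F$.

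Since $\operatorname{dist}(y_n,\Omega)\le\sigma_n\to0$ and $\Omega$ is weakly closed, $z\in\Omega$. By (2.2) with $v=z$,

$$\|x_n-Sz\|\le\|x_n-z\|+o(1),$$

so $Sz=z$ by Lemma 1.2(i). For each $v\in\Omega$, (2.1) gives

$$\lambda_n\langle Tx_n,y_n-v\rangle\le\sigma_n\|q_n\|+\|x_n-y_n\|\,\|v-y_n\|\to0 .$$

As $\lambda_n\ge a$, $Tx_n$ is bounded and $x_n-y_n\to0$, we get $\limsup\langle Tx_n,x_n-v\rangle\le0$. So $z\in VI(\Omega,T)$ by Lemma 1.2(ii). Thus $z\in F$, which is the desired contradiction.

**Step 3. Conclusion.** Let $\varepsilon>0$. By (2.4) and Step 2, for all large $n$,

$$d_{n+1}^2-\varepsilon\le\Big(1-\frac{\alpha_n}2\Big)(d_n^2-\varepsilon).$$

Since $\sum_n\alpha_n=\infty$, iterating this inequality gives $\limsup_n d_n^2\le\varepsilon$. Hence $d_n\to0$. □

**Corollary 2.2.** *Let $T:H\to H$ be $\alpha$-inverse-strongly monotone with $VI(\Omega,T)\neq\emptyset$. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$, and assume $(P_1)$ and (1)–(3). For any $u,x_0\in H$, the sequence*

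$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nP_{\Omega_{n+1}}(x_n-\lambda_nTx_n)$$

*converges in norm to $P_{VI(\Omega,T)}u$.*

*Proof.* In Theorem 2.1, take $S$ and all $S_n$ to be identity mappings, with $g\equiv1$ and $\zeta(t)=t$. □

**Remark 2.3.** The square root in the estimate for projections cannot be removed. In $\mathbb R^2$ let $\Omega=[0,1]\times\{0\}$, and for $0<\sigma<1$ let $\Omega'$ be the convex hull of $\Omega$ and the point $(\sqrt\sigma,\sigma)$. Then $d_H(\Omega,\Omega')=\sigma$. The projections of $(0,1)$ onto the two sets are $(0,0)$ and $(\sqrt\sigma,\sigma)/(1+\sigma)$, and their distance is $\sqrt{\sigma/(1+\sigma)}$.
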